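# Revenue Guarantees of Piecewise Polynomial Two-Sample Pricing Rules Are Undecidable

Claude

*Autonomous unpublished manuscript*

A seller posts a price computed from two samples of an unknown regular distribution. Daskalakis and Zampetakis [5] proposed factor-revealing semidefinite programs as a general way to find the fraction of the optimal revenue that such a rule guarantees, and asked whether their method is tight. We show that no method can be exact on all piecewise polynomial rules: it is undecidable whether a given deterministic, piecewise polynomial two-sample rule guarantees half of the optimal revenue. This holds for rules that coincide with Empirical Revenue Maximization (ERM) unless a sample falls in one short interval. For such rules, approximating the guarantee to an accuracy given in binary is NEXP-hard. We also give one explicit rule whose semidefinite relaxation has a gap at every tensor order, even without discretization. For randomized rules, undecidability appears with one sample, at threshold 1/16. Our rules are not scale-invariant, and the results do not decide whether the relaxation is tight for ERM itself.

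Additional Key Words and Phrases: revenue maximization, pricing from samples, undecidability, semidefinite relaxation, copositivity

## 1 INTRODUCTION

A seller has one item and faces one buyer, whose value is drawn from a distribution $F$. If she knows $F$, she can do no better than post the price that maximizes her expected revenue [16]. If she has only samples, she needs a rule that turns them into a price. For regular $F$, polynomially many samples recover nearly all of the optimal revenue [4, 6, 12].

With very few samples, even evaluating a given rule is difficult. Posting a single sample guarantees half of the optimum [6], and randomization does slightly better [8]. Babaioff et al. [2] needed a long case analysis to show that ERM with two samples guarantees 0.509. Daskalakis and Zampetakis [5] replaced case analysis by computation. They relax the joint law of the two samples and the buyer's value to a symmetric tensor with positive semidefinite slices, and read off the guarantee 0.558 for a rounded ERM from a dual solution. Allouah et al. [1] later obtained further bounds by another computational approach. See [10] for a recent survey.

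The framework of [5] is meant for general sample-based policies, and its authors ask whether finer discretization makes it tight. Behind this lies a broader question: can the worst-case analysis of such policies be automated? The setting looks favorable. There is one item, there are two samples, and the adversary chooses a single concave curve.

We show that exact analysis cannot be automated. Theorem 4.2 states that no algorithm, given a deterministic piecewise polynomial rule $\pi$, decides whether

$$\mathbb E_{s_1,s_2,v\sim F}\big[\pi(s_1,s_2)\,\mathbb 1\{v\ge\pi(s_1,s_2)\}\big]\ \ge\ \tfrac12\,\mathrm{OPT}_F\qquad\text{for every regular }F.$$

The rules in the proof have degree at most five and agree with ERM unless a sample lies in $[1,1+10^{-8}]$. The true statements of this form are not even recursively enumerable, so every sound system of finite, checkable certificates misses one of them. Theorem 4.5 gives undecidability for randomized one-sample rules at threshold $1/16$.

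One might still hope that the relaxation approaches the truth as the grid is refined. Two more results limit this hope. By Theorem 5.1, unless $\mathrm{EXP}=\mathrm{NEXP}$, no algorithm evaluates all piecewise polynomial rules to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and exponential in the size of the rule. Theorem 6.1 is unconditional. For one fixed rule $\pi$, and every $k\ge3$,

$$\text{value of the order-}k\text{ relaxation}\ <\ \tfrac12\ =\ \text{guarantee of }\pi,$$

even if there is no grid at all. So the general framework does have a relaxation gap. The gaps we construct are numerically tiny, and they concern rules built for the purpose.

The closest precedent we know is the theorem of Hatami and Norine [11] that linear inequalities between graph homomorphism densities are undecidable, which limits the semidefinite method in extremal graph theory. Our adversary chooses only a shape-constrained distribution on the line, and we need a different encoding. Regularity says that the reciprocal of the survival function is convex. The kinks of a convex function are nonnegative numbers, and we use kinks along a geometric sequence to store the run of a counter machine. A quadratic form checks the run, and two samples suffice to evaluate that form in expectation. We borrow three known ideas: recurrent piecewise linear networks can simulate machines [19], positive parts can be expressed by quadratic constraints [18], and quadratic forms on the nonnegative orthant can encode hard problems [15].

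Two obstacles remain. Revenue is polynomial in the survival function, not in its reciprocal, and the resulting errors must be absorbed without spoiling an exact threshold. Also, the distributions that store a run must be the worst among all regular distributions. Section 3 handles both. Sections 4, 5 and 6 apply that reduction to undecidability, approximation and the relaxation gap.

## 2 PRELIMINARIES

**Notation.** We write $x_+=\max(x,0)$, coordinatewise for vectors. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Throughout, $J=[2,3]$, and $\|\cdot\|_\infty$ is the supremum norm on $J$.

### 2.1 Pricing from Two Samples

**Regular Distributions.** As in [2, 5], distributions on $\mathbb R_+$ are atomless. Let $S(p)=\Pr_{v\sim F}[v\ge p]$ and $\mathrm{OPT}_F=\sup_p pS(p)$. The quantile of a sample $s$ is $S(s)$, which is uniform on $[0,1]$. The revenue curve is $r(t)=t\cdot\sup\{p:S(p)\ge t\}$, and $F$ is *regular* if $r$ is concave on $(0,1]$.

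Equivalently, $g=1/S$ is a convex function from $\mathbb R_+$ to $[1,\infty]$ (cf. [7]). Indeed, the projective map $(t,y)\mapsto(y/t,1/t)$ preserves segments and sends $\{0\le y\le r(t)\}$ onto the epigraph of $g$. Clearing denominators gives, for $x<y<z$,

$$(z-y)S(y)S(z)+(y-x)S(x)S(y)-(z-x)S(x)S(z)\ge0. \tag{2.1}$$

**Rules and Guarantees.** A two-sample rule is a map $\pi:\mathbb R_+^2\to\mathbb R_+$. Its revenue and its guarantee are

$$\mathrm{Rev}_F(\pi)=\mathbb E_{s_1,s_2\sim F}\big[\pi(s_1,s_2)\,S(\pi(s_1,s_2))\big],\qquad \alpha(\pi)=\inf_{F\text{ regular}}\frac{\mathrm{Rev}_F(\pi)}{\mathrm{OPT}_F}.$$

A function is *piecewise polynomial* if it is given by a finite list of cells, each defined by strict or weak rational linear inequalities, with a rational polynomial on each cell.

**Empirical Revenue Maximization.** ERM posts the higher sample if it is more than twice the lower one, and the lower sample otherwise.

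**Theorem 2.1 (Babaioff et al. [2]).** *Every regular $F$ satisfies $\mathrm{Rev}_F(\mathrm{ERM})\ge0.509\cdot\mathrm{OPT}_F$.*

### 2.2 Quadratic Tests of Convex Functions

A *test* is a functional on continuous functions $f:J\to\mathbb R$ of the form

$$Q(f)=\sum_{j}c_j\int_0^1 f(A_j(x))\,f(A'_j(x))\,dx$$

that is unchanged when an affine function is added to $f$. The sum is finite, the $c_j$ are rational with $\sum_j|c_j|\le1$, and $A_j,A_j':[0,1]\to J$ are rational affine maps, possibly constant. A test is *valid* if $Q(f)\ge0$ for all continuous convex $f$. Every test satisfies

$$|Q(f)-Q(\tilde f)|\le\|f-\tilde f\|_\infty\big(\|f\|_\infty+\|\tilde f\|_\infty\big). \tag{2.2}$$

We will build tests from second differences, which vanish on affine functions and are nonnegative on convex ones. The final division by $\sum_j|c_j|$ is left implicit.

## 3 FROM TESTS TO PRICING RULES

Fix a rational $0<\eta\le10^{-8}$. Let $I=[1,1+\eta]$ and $\delta=10^{-4}$. For measurable $w:I^2\to[-\delta,\delta]$, define

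$$\pi_w(s_1,s_2)=\begin{cases}\frac12+w(s_1,s_2)&\text{if both samples lie in }I,\\ 1&\text{if exactly one does, and ERM selects it},\\ \mathrm{ERM}(s_1,s_2)&\text{otherwise.}\end{cases}$$

For $G$ supported on $I$, write $\bar w(G)=\mathbb E_{s_1,s_2\sim G}[w(s_1,s_2)]$. On such a distribution the item always sells, so $\mathrm{Rev}_G(\pi_w)=\frac12+\bar w(G)$. We first show that it is enough to control these distributions, and then choose $w$.

### 3.1 Confining the Worst Case

**Lemma 3.1.** *If $\bar w(G)\ge\mathrm{OPT}_G-1$ for every regular $G$ supported on $I$, then $\alpha(\pi_w)\ge\frac12$.*

*Proof.* Fix a regular $F$ and put

$$a=S(1+\eta),\quad b=S(1),\quad c=S(\tfrac12),\quad q=b-a,\quad \mu=c-b,\quad \ell=1-c.$$

The mass outside $I$ is $m=1-q=a+\mu+\ell$. If $q=0$, Theorem 2.1 applies, so assume $q>0$. Let $G$ be $F$ conditioned on $I$. On $I$ its reciprocal survival function is $qg/(1-ag)$, a convex increasing function of $g$. Hence $G$ is regular, and $\omega:=\bar w(G)\ge\mathrm{OPT}_G-1\ge0$.

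Convexity of $g$ gives

$$g(p)\ge\frac1b+\frac{(p-1)q}{ab\eta}\quad(p\ge1+\eta),\qquad g(\tfrac12+\delta)-g(\tfrac12)\le2\delta\Big(\frac1b-\frac1c\Big),$$

where the first bound is $\infty$ if $a=0$. Therefore

$$qS(2)\le\eta a,\qquad S(\tfrac12+\delta)\ge c-2\delta\mu/b. \tag{3.1}$$

If $q\ge\frac12$, the first bound also shows that prices above $I$ earn at most $b$. Prices in $I$ earn at most $(1+\eta)a+q(1+\omega)$, and prices below $1$ earn at most $\max(c,\frac12)=c$. Thus

$$\mathrm{OPT}_F\le c+\eta a+q\omega\qquad\text{if }q\ge\tfrac12. \tag{3.2}$$

Call a sample *favorable* if it lies in $[0,\frac12)\cup(1+\eta,2]$, a set of mass $a+\ell-S(2)$. When one sample is in $I$ and the other is favorable, ERM selects the one in $I$.

*Case 1: $q\le0.76$.* We compare $\pi_w$ with ERM. When both samples lie in $I$, ERM posts the lower one, whose mean quantile is $a+2q/3$. This event contributes at most $q^2(a+2q/3)+\eta q$ to the revenue of ERM. By (3.1), it contributes at least $q^2c/2-2\delta q$ to that of $\pi_w$.

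Lowering a price in $I$ of quantile $t$ to $1$ gains at least $(b-t)-\eta$. We count the nonnegative term $b-t$ only when the other sample is favorable. The second line in the definition of $\pi_w$ then gains at least $q^2(a+\ell-S(2))-2\eta q$. In total,

$$\mathrm{Rev}_F(\pi_w)-\mathrm{Rev}_F(\mathrm{ERM})\ge q^2\Big(1-\frac c2-\frac{2q}3\Big)-(4\eta+2\delta)q\ge-0.006\,q,$$

because $c\le1$ and $q(2q/3-1/2)\le0.0051$. Since $q\le b\le\mathrm{OPT}_F$, Theorem 2.1 gives a ratio of at least $0.503$.

*Case 2: $q>0.76$.* We add the contributions of three disjoint events.

- Both samples lie in $I$. This contributes at least $q^2S(\frac12+\delta)(\frac12+\omega)\ge q^2c/2-\delta\mu+q^3\omega$.
- One lies in $I$ and the other is favorable. The price is $1$ and earns $b\ge q$, so this contributes at least $2q^2(a+\ell)-2\eta a$.
- One lies in $I$ and the other in $[\frac12,1)$, at a quantile $t\in[b,c]$. The revenue is $b$ or $r(t)$. Both are at least the height at $t$ of the segment from $(b,b)$ to $(c,c/2)$, whose mean height is $(3b+\mu)/4$. This contributes at least $q\mu(3q+\mu)/2$.

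Using (3.2) and $2q^3\ge q$, we obtain

$$2\,\mathrm{Rev}_F(\pi_w)-\mathrm{OPT}_F\ge q^2(1+3m)-1+(q^2a+\ell+q\mu^2)-(2\delta+5\eta)m.$$

Now $q^2(1+3m)-1=m-5m^2+3m^3$, and $q^2a+\ell+q\mu^2\ge\frac34(a^2+\ell^2+\mu^2)\ge m^2/4$. So the right side is at least

$$m\big[(1-4m)(1-\tfrac34m)-2\delta-5\eta\big],$$

which is nonnegative for $m\le0.24$. ∎

### 3.2 A Quadratic Penalty of Third Order

From now on we describe distributions on $I$ in the coordinate $y\in[0,8]$ given by $s=1+\eta y/8$, and regard $S$ and $g$ as functions of $y$. Thus $S(0)=1$, and regularity still means that $g$ is convex. Our reference point is $g(y)=1+y$ on $[0,3]$. Define

$$d=3S(2)-1,\qquad e=4S(3)-1,\qquad \rho=\max(|d|,|e|),$$

$$B=32S(1)+27S(2)^2-54S(2)-1+4e^2.$$

The polynomial $B$ is quadratic, so two samples estimate it without bias. It nevertheless behaves like a cubic when $g$ is affine on $[0,2]$ and $e=0$. To see this, let $\Delta=S(1)S(2)+S(1)-2S(2)$. By (2.1) we have $\Delta\ge0$, with equality when $g$ is affine on $[0,2]$. Expanding shows that

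$$B=\frac{d^3+32\Delta}{1+S(2)}+4e^2. \tag{3.3}$$

**Lemma 3.2.** *Every regular $G$ on $I$ satisfies $B\ge\rho^3/2+16\Delta$ and $\mathrm{OPT}_G-1\le16\eta B$.*

*Proof.* Inequality (2.1) at $0,2,3$ gives $d\ge2e/(S(3)+2)\ge-|e|$. Since also $d\ge-1$, we have $d^3\ge|d|^3-2e^2$. By (3.3), $B\ge|d|^3/2+16\Delta+2e^2$. The first claim follows because $|e|\le3$.

If $\rho\ge\frac12$, then $B\ge\frac1{16}$, and the second claim follows from $\mathrm{OPT}_G\le1+\eta$. Otherwise $\frac16<S(2)<\frac12$. Then $g(2)-g(1)\ge\frac12$ by convexity, and

$$D:=1-2g(1)+g(2)=\frac{\Delta}{S(1)S(2)}\le36\Delta.$$

Outside $(1,2)$, the function $g$ lies above its secant through $1$ and $2$, which has intercept $1-D$. Inside, $g\ge g(1)\ge\frac32-D$. So $g(y)\ge1-D+y/4$ everywhere. The price at $y$ earns $(1+\eta y/8)/g(y)$, which can exceed $1$ only if $y<8D$. Hence $\mathrm{OPT}_G-1\le\eta D\le16\eta B$. ∎

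### 3.3 Linearizing Regularity

We would like to apply a test to the convex function $u(y)=g(y)-(1+y)$. Since $u$ is not affine in $S$, we use its linearization

$$h(y)=(1+y)-(1+y)^2S(y).$$

**Lemma 3.3.** *Let $G$ be regular on $I$ and let $Q$ be a test. If $\rho\le\frac12$, then $|Q(h)-Q(u)|\le1200\rho^3$. If $Q$ is valid, then $Q(h)\ge-2400B$ for every value of $\rho$.*

*Proof.* Suppose $\rho\le\frac12$. Then $|u(2)|=3|d|/(1+d)\le6\rho$ and $|u(3)|=4|e|/(1+e)\le8\rho$. As $u$ is convex and $u(0)=0$, on $J$ we have $\frac y2u(2)\le u(y)\le\max(u(2),u(3))$. So $\|u\|_\infty\le9\rho$.

On $J$ we also have $g\ge2$, $h=(1+y)u/g$ and $u-h=u^2/g$. Thus $\|h\|_\infty\le18\rho$ and $\|u-h\|_\infty\le41\rho^2$, and (2.2) gives the first claim.

If $Q$ is valid, it follows that $Q(h)\ge-1200\rho^3$ for $\rho\le\frac12$. The same bound holds for $\rho>\frac12$, since $\|h\|_\infty\le12$ always. Lemma 3.2 completes the proof. ∎

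### 3.4 The Rule

Given a test $Q$, we choose $w$ so that

$$\bar w(G)=\eta\Big(17B+\frac{Q(h)}{2500}\Big). \tag{3.4}$$

Let $y_1,y_2$ be the coordinates of the samples. Put $\chi_i(y)=\mathbb 1\{y_i\ge y\}$ and $h_i(y)=(1+y)-(1+y)^2\chi_i(y)$, and set

$$\begin{aligned}w={}&17\eta\Big[32\chi_1(1)+27\chi_1(2)\chi_2(2)-54\chi_1(2)-1+4\big(4\chi_1(3)-1\big)\big(4\chi_2(3)-1\big)\Big]\\&+\frac{\eta}{2500}\sum_jc_j\int_0^1h_1(A_j(x))\,h_2(A_j'(x))\,dx.\end{aligned} \tag{3.5}$$

Independence of the samples gives (3.4), and $|w|\le2600\eta\le\delta$. Write $\pi_Q$ for the resulting rule.

Each integrand in (3.5) is a polynomial of degree at most four between its breakpoints, and the breakpoints are affine in $y_1$ or $y_2$. So each integral is piecewise polynomial of degree at most five, on cells cut out by a constant number of lines. The arrangement of all these lines, and hence $\pi_Q$, is computable in polynomial time.

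If $Q$ is valid, Lemmas 3.2 and 3.3 give $\bar w(G)\ge16\eta B\ge\mathrm{OPT}_G-1$. Lemma 3.1 then gives $\alpha(\pi_Q)\ge\frac12$.

For the other direction, let $f$ be convex and 1-Lipschitz on $J$. Extend it to $[0,2]$ along its tangent at $2$, and subtract the affine function that agrees with it at $0$ and $3$. The result $\hat f$ is convex and 2-Lipschitz. For $0<t\le\frac14$, define $G_{f,t}$ by

$$g(y)=1+y+t\hat f(y)\ \text{ on }[0,3],\qquad g(y)=\frac8{5-y}\ \text{ on }[3,5),\qquad g(y)=\infty\ \text{ for }y\ge5.$$

The slope of $g$ lies in $[\frac12,\frac32]$ before $3$ and is at least $2$ afterwards. So $G_{f,t}$ is regular, and its optimal revenue is $1$, attained at price $1$. Moreover $\Delta=e=0$ and $0\le d\le t$, so $0\le B\le t^3$ by (3.3). Since $Q(u)=t^2Q(f)$, Lemma 3.3 yields

$$\Big|\bar w(G_{f,t})-\frac{\eta t^2Q(f)}{2500}\Big|\le18\eta t^3. \tag{3.6}$$

For $f=0$ we have $B=0$ and $h=0$ on $J$, so the ratio is exactly $\frac12$. If $Q(f)\le-\gamma<0$, then $\gamma\le1$, and the choice $t=\gamma/50000$ gives $\bar w(G_{f,t})\le-10^{-14}\eta\gamma^3$. We have proved the following.

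**Theorem 3.4.** *From a test $Q$ one can compute in polynomial time a piecewise polynomial rule $\pi_Q$ of degree at most five, equal to ERM when neither sample lies in $I$, with two properties.*

1. *If $Q$ is valid, then $\alpha(\pi_Q)=\frac12$.*
2. *If $Q(f)\le-\gamma<0$ for a convex 1-Lipschitz $f$, then $\alpha(\pi_Q)\le\frac12-10^{-14}\eta\gamma^3$.*

## 4 UNDECIDABILITY

### 4.1 Counter Machines

A two-counter machine has finitely many instructions, including a start instruction $1$ and a halting instruction $H\ne1$. Every instruction other than $H$ is of one of two kinds. An increment adds one to a counter and jumps. A branch jumps to one place if its counter is zero, and otherwise decrements it and jumps to another. The set of machines that never halt when started with empty counters is not recursively enumerable [14].

Encode a configuration by a nonnegative vector $\boldsymbol z$. Its coordinates are the indicators $x_i$ of the current instruction, the two counters, and, for each branch $i$, the number $o_i=(x_i-\text{its counter})_+$. Then $o_i$ indicates that the zero case is taken, and $x_i-o_i$ indicates the other case.

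The next indicators and counters are therefore integer linear functions of $\boldsymbol z$, with nonnegative values. The next $o_i$ are positive parts of linear functions of $\boldsymbol z$. After $H$ we let all indicators be zero. So one step is $\boldsymbol z\mapsto(\boldsymbol{Mz})_+$ for an integer matrix $\boldsymbol M$, say of size $n\times n$.

Let $\boldsymbol N$ be a positive rational multiple of $\boldsymbol M$ with $\|\boldsymbol N\|\le\frac14$. Let $\boldsymbol z_0$ encode the initial configuration, so that its first coordinate is $1$, and put $\boldsymbol z_{k+1}=(\boldsymbol{Nz}_k)_+$. By homogeneity, the machine halts if and only if coordinate $H$ of some $\boldsymbol z_k$ is positive.

### 4.2 Storing a Run in a Convex Function

Split $J$ into $2n$ equal blocks. Let $f_i$ be the restriction of $f$ to block $i$, reparametrized by $x\in[0,1]$, and put

$$\varphi_i(x)=f_i(0.8x)-2f_i(0.9x)+f_i(x).$$

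Write $\boldsymbol a=(\varphi_1,\dots,\varphi_n)$ and $\boldsymbol b=(\varphi_{n+1},\dots,\varphi_{2n})$. Halving $x$ will advance the machine by one step. Define

$$P(x)=\|\boldsymbol a(x/2)-\boldsymbol b(x/2)-\boldsymbol{Na}(x)\|^2+\langle\boldsymbol a(x/2),\boldsymbol b(x/2)\rangle,$$

$$Q(f)=3\int_{1/2}^1\|\boldsymbol a(x)-\varphi_1(x)\boldsymbol z_0\|^2\,dx+3\int_0^1P(x)\,dx-\int_0^1\varphi_H(x)^2\,dx.$$

**Lemma 4.1.** *If the machine never halts, then $Q$ is valid. If it halts, then $Q(f)<0$ for some convex 1-Lipschitz $f$.*

*Proof.* Suppose the machine never halts, and let $f$ be convex, so that $\boldsymbol a,\boldsymbol b\ge0$. For scalars $a,b\ge0$ and real $y$,

$$|a-y_+|\le\min(a,b)+|a-b-y|,\qquad\text{so}\qquad(a-y_+)^2\le2ab+2(a-b-y)^2.$$

Thus $\|\boldsymbol a(x/2)-(\boldsymbol{Na}(x))_+\|^2\le2P(x)$.

Fix $\xi\in(\frac12,1]$. Put $P_k=P(2^{-k}\xi)$ and $e_k=\|\boldsymbol a(2^{-k}\xi)-\varphi_1(\xi)\boldsymbol z_k\|$. The map $\boldsymbol z\mapsto(\boldsymbol{Nz})_+$ is positively homogeneous and $\frac14$-Lipschitz. Hence $e_{k+1}\le\sqrt{2P_k}+e_k/4$, and $e_{k+1}^2\le4P_k+e_k^2/8$.

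The sum $E=\sum_{k\ge0}2^{-k}e_k^2$ is finite because $f$ is bounded, and it satisfies $E\le e_0^2+2\sum_k2^{-k}P_k+E/16$. Coordinate $H$ of every $\boldsymbol z_k$ is zero, so

$$\sum_k2^{-k}\varphi_H(2^{-k}\xi)^2\le E\le3e_0^2+3\sum_k2^{-k}P_k.$$

Integrating over $\xi\in(\frac12,1]$ gives $Q(f)\ge0$.

Now suppose the machine halts. Let $\boldsymbol\zeta_0=(\boldsymbol z_0,\boldsymbol 0)$ and $\boldsymbol\zeta_{k+1}=(\boldsymbol z_{k+1},(-\boldsymbol{Nz}_k)_+)$. Let $X_i$ be the coordinate of block $i$, extended affinely to $J$, and set

$$f=\sum_{i=1}^{2n}\sum_{k\ge0}2^k\zeta_{k,i}\,\big(X_i-\tfrac23\,2^{-k}\big)_+.$$

This function is convex. It is Lipschitz because $\|\boldsymbol\zeta_k\|=O(4^{-k})$.

For $x=2^{-k}\xi$ with $\xi\in(\frac12,1]$, the only kink that can lie in $(0.8x,x)$ is $\frac23 2^{-k}$. Therefore $(\boldsymbol a,\boldsymbol b)(2^{-k}\xi)=\kappa(\xi)\boldsymbol\zeta_k$, where

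$$\kappa(\xi)=(0.8\xi-\tfrac23)_+-2(0.9\xi-\tfrac23)_++(\xi-\tfrac23)_+$$

is positive on $(\frac23,\frac56)$. The first two integrals in $Q(f)$ vanish and the third is positive. So $Q(f)<0$, and we rescale $f$ to be 1-Lipschitz. ∎

Together with Theorem 3.4, this proves the main result.

**Theorem 4.2.** *It is undecidable whether a given deterministic piecewise polynomial two-sample rule earns at least $\frac12\mathrm{OPT}_F$ on every regular $F$. The set of rules that do is not recursively enumerable. For every rational $0<\eta\le10^{-8}$, both statements hold for rules of degree at most five that agree with ERM unless a sample lies in $[1,1+\eta]$.*

A *sound verifier* is an algorithm that reads a rule $\pi$ and a finite certificate, and accepts only if $\alpha(\pi)\ge\frac12$. The rules for which it accepts some certificate can be enumerated. This gives the next statement.

**Corollary 4.3.** *For every sound verifier there is a piecewise polynomial two-sample rule with guarantee exactly $\frac12$ for which no certificate is accepted.*

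The construction also applies to inequalities for independent, identically distributed variables with no shape constraint, a topic studied for example in [3].

**Corollary 4.4.** *Given a continuous piecewise polynomial $K$ of degree at most three on $J^2$, it is undecidable whether $\mathbb E[K(X,Y)]\ge0$ for all i.i.d. $X,Y$ with values in $J$.*

*Proof.* For the test of Lemma 4.1, let $K(s,s')=\sum_jc_j\int_0^1(A_j(x)-s)_+(A_j'(x)-s')_+\,dx$. Then $\mathbb E[K(X,Y)]=Q(f)$ for $f(y)=\mathbb E[(y-X)_+]$. Up to an affine function, every Lipschitz convex function on $J$ is a nonnegative multiple of such an $f$. ∎

### 4.3 One Sample and Randomization

A randomized rule can use the buyer's value in place of the second sample. We describe such a rule by giving, as piecewise rational functions of the sample and the price, finitely many atoms and a density for the price.

**Theorem 4.5.** *It is undecidable whether a randomized one-sample rule, so described, earns at least $\frac1{16}\mathrm{OPT}_F$ on every regular $F$.*

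*Proof.* Take $Q$ from Lemma 4.1 and $w$ from (3.5). That formula is affine in the indicators $\chi_2$. So we can write $w(s,v)=w(s,1)+\lambda_s([1,v])$, where $\lambda_s$ is a signed measure on $I$. Bounding the coefficients term by term gives a measure $\lambda$, made of atoms and uniform pieces, with $|\lambda_s|\le\lambda$ for all $s$ and $\lambda(I)\le1300\eta\le\delta$.

If $s\notin I$, post $s$ or $1$ with equal probability. If $s\in I$, post a price $p\in I$ according to the subprobability measure $(\lambda+\lambda_s)(dp)/p$. With further probability $\frac1{16}+w(s,1)-\lambda([1,s])$ post $1$, and otherwise post $0$.

For $G$ supported on $I$, the two terms involving $\lambda$ cancel in expectation, and the revenue is $\frac1{16}+\bar w(G)$. If the machine halts, (3.6) gives a ratio below $\frac1{16}$.

Suppose it never halts, and use the notation of Lemma 3.1. By concavity, the integral of $r$ over any set of measure $m$ is at least $m^2\,\mathrm{OPT}_F/2$. So the revenue is at least

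$$q^2\big(\tfrac1{16}+\omega\big)+\tfrac12mq+\tfrac14m^2\,\mathrm{OPT}_F.$$

If $m\ge\frac12$, the last term suffices. Otherwise the first two terms sum to at least $(1+2m+8q\omega)/16$, which is at least $\mathrm{OPT}_F/16$ by (3.2). ∎

## 5 HARDNESS OF APPROXIMATING THE GUARANTEE

Replacing dilations by translations lets us store exponentially many symbols with a gap that is only exponentially small. We start from the tiling problem, which is NEXP-complete [17]. Its input is a set of tiles, horizontal and vertical compatibility relations, a corner tile, and a number $N$ in binary. It asks whether the $N\times N$ square has a compatible tiling with that corner.

Write the rows one after another, each preceded by a separator. This gives a word with positions $0,\dots,L-1$, where $L=N(N+1)$, over an alphabet of $T$ letters. A word represents a tiling exactly when the following hold.

- Position $0$ is a separator, positions $1,\dots,N$ are not, and position $1$ is the corner tile.
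- Adjacent tiles are horizontally compatible.
- Letters at distance $N+1$ are either both separators or vertically compatible tiles.

These conditions amount to polynomially many *prohibitions* $(\tau,\tau',j,k_0,k_1)$. Each says that no $k\in[k_0,k_1]$ has letter $\tau$ at $k$ and letter $\tau'$ at $k+j$. We allow $j=0$.

Split $J$ into one block per letter, with coordinate $x\in[0,L+1]$. Put $\varphi_\tau(x)=f_\tau(x)-2f_\tau(x+\frac14)+f_\tau(x+\frac12)$ and $\sigma=\sum_\tau\varphi_\tau$. Define

$$Q(f)=\int_0^{L-1}\!\big(\sigma(x+1)-\sigma(x)\big)^2dx+\sum_{\text{prohibitions}}\int_{k_0}^{k_1+1}\!\varphi_\tau(x)\varphi_{\tau'}(x+j)\,dx-\frac1{4LT^2}\int_0^1\sigma(x)^2dx.$$

Suppose there is no tiling and $f$ is convex. Fix $\xi\in[0,1)$ and sum the integrands over the points $k+\xi$. If some $\sigma(k+\xi)<\sigma(\xi)/2$, the first term contributes at least $\sigma(\xi)^2/(4L)$ by Cauchy–Schwarz. Otherwise, choose at each $k$ a letter with $\varphi_\tau(k+\xi)\ge\sigma(\xi)/(2T)$. The resulting word violates a prohibition, which contributes at least $\sigma(\xi)^2/(4T^2)$. In both cases the last term is covered, so $Q$ is valid.

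Suppose instead that $\tau_0\cdots\tau_{L-1}$ represents a tiling. With $X_\tau$ the coordinate of block $\tau$, let $f=\sum_k(X_{\tau_k}-k-\frac12)_+$. Then $\varphi_\tau(k+\xi)$ equals $\mathbb 1\{\tau=\tau_k\}$ times a fixed tent function of $\xi$. The first two terms vanish, and $Q(f)=-\Omega(1/(LT^2))$.

The Lipschitz constant of $f$ and the sum $\sum_j|c_j|$ are polynomial in $L$ and $T$. After normalizing both, Theorem 3.4 applies with $\gamma=(LT)^{-O(1)}$. The test has polynomially many terms, each of polynomial bit length. We conclude the following.

**Theorem 5.1.** *Given a piecewise polynomial two-sample rule $\pi$ and a rational $\varepsilon>0$ in binary, it is NEXP-hard to distinguish $\alpha(\pi)\le\frac12-\varepsilon$ from $\alpha(\pi)=\frac12$. In particular, unless $\mathrm{EXP}=\mathrm{NEXP}$, no algorithm approximates $\alpha(\pi)$ within $\varepsilon$ in time $\exp(\mathrm{poly}(|\pi|,\log\frac1\varepsilon))$, where $|\pi|$ is the description length.*

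## 6 A RELAXATION GAP AT EVERY ORDER

We now remove the grid from the relaxation of [5] and allow tensors of any order $k\ge3$. A symmetric probability measure $\mathcal P$ on $\mathbb R_+^k$ defines a linear functional on polynomials of degree at most $k$ in the variables $S(p)$, by

$$\tilde{\mathbb E}\,[S(p_1)\cdots S(p_j)]=\mathcal P[s_1\ge p_1,\dots,s_j\ge p_j].$$

Given parameters $\mathrm{OPT}>0$ and $p^\star$, the *constraint polynomials* are the left sides of (2.1), together with

$$S(p),\quad 1-S(p),\quad S(p)-S(p')\ \ (p<p'),\quad \mathrm{OPT}-pS(p),\quad p^\star S(p^\star)-\mathrm{OPT}.$$

Call $\mathcal P$ *feasible* if $\tilde{\mathbb E}$ is nonnegative on every product of constraint polynomials and a square that has total degree at most $k$. Let $\alpha_k(\pi)$ be the infimum of

$$\mathbb E_{\mathcal P}\big[\pi(s_1,s_2)\,\mathbb 1\{s_3\ge\pi(s_1,s_2)\}\big]\big/\,\mathrm{OPT}$$

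over all parameters and feasible $\mathcal P$.

For $k=3$ this already imposes the kinds of constraints used in [5]: symmetry, positive semidefinite slices, regularity and optimality. Rounding $\mathcal P$ down to a grid preserves the constraints at the grid points. So a grid program with these constraints, whose objective bounds the revenue from below on each cell, cannot certify more than $\alpha_k(\pi)$.

**Theorem 6.1.** *There is an explicit piecewise linear two-sample rule $\pi$ with $\alpha(\pi)=\frac12$ and $\alpha_k(\pi)<\frac12$ for every $k\ge3$.*

*Proof of Theorem 6.1.* We use the Horn form

$$\mathcal H(\boldsymbol\nu)=\Big(\sum_{i=1}^5\nu_i\Big)^2-4\sum_{i=1}^5\nu_i\nu_{i+1},\qquad\nu_6=\nu_1.$$

It is nonnegative on $\mathbb R_+^5$, but it is not the sum of a positive semidefinite form and a form with nonnegative coefficients [9].

Split $J$ into five blocks with coordinates $X_i\in[0,4]$. Let $Q(f)$ be $\mathcal H$ evaluated at the five numbers $f_i(1)-2f_i(2)+f_i(3)$, and let $\pi=\pi_Q$. The test is valid, so $\alpha(\pi)=\frac12$. It uses only point evaluations, so $w$ is piecewise constant and $\pi$ is piecewise linear. Fix $k$.

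*A separating functional.* This step is a standard lowest-degree argument (cf. [13]). Let $C_D$ be the cone generated by the polynomials of degree at most $D$ that are products of a square and factors $\nu_i$ or $1-\nu_i$. It is closed, because its generators with integral $1$ over $[0,1]^5$ form a compact set whose convex hull avoids $0$.

Suppose $\mathcal H$ were a sum of generators. Each would lie between $0$ and $\mathcal H$ on the cube, so it would have no constant or linear part. Its quadratic part would then be the square of a linear form or a nonnegative multiple of some $\nu_i\nu_j$. This contradicts the property of $\mathcal H$ stated above.

Hence some linear functional $\mathcal L$ is nonnegative on $C_{2k}$ and negative at $\mathcal H$. After adding a small multiple of a point evaluation and rescaling, we may assume $\mathcal L(1)=1$.

*A family of regular distributions.* For $\boldsymbol\nu\in[0,1]^5$, start from

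$$\sum_{i=1}^5\Big[\nu_i(X_i-2)_++\frac{1-\nu_i}2\big((X_i-1)_++(X_i-3)_+\big)\Big].$$

On this function, $Q$ is a positive multiple of $\mathcal H(\boldsymbol\nu)$. The parameter $\nu_i$ affects the function only where $1<X_i<3$. Convolve with a narrow smooth bump, add a small positive multiple of $y^2$, and rescale by a common factor so that all the functions are 1-Lipschitz. Call the result $f_{\boldsymbol\nu}$.

If the changes are small enough, then $\mathcal L[Q(f_{\boldsymbol\nu})]<0$, and $\nu_i$ still affects only a compact part of the interior of block $i$. Also, $f_{\boldsymbol\nu}''$ is bounded below by a positive constant.

Let $S^0$ and $S^1$ be the survival functions of $G_{f,t}$ for $f=f_{(0,\dots,0)}$ and $f=f_{(1,\dots,1)}$. They agree outside the blocks and near their endpoints. Define $F_{\boldsymbol\nu}$ by $S_{\boldsymbol\nu}=(1-\nu_i)S^0+\nu_iS^1$ on block $i$, and by the common value elsewhere. On each block,

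$$1/S_{\boldsymbol\nu}=1+y+t\hat f_{\boldsymbol\nu}+O(t^2),$$

where the error bound holds with two derivatives, uniformly in $\boldsymbol\nu$. So for small $t$ every $F_{\boldsymbol\nu}$ is regular. Its optimal revenue is $1$, at price $1$.

The value of $B$ does not depend on $\boldsymbol\nu$ and lies in $[0,t^3]$, while $h=t\hat f_{\boldsymbol\nu}+O(t^2)$. By (3.4),

$$\mathrm{Rev}_{F_{\boldsymbol\nu}}(\pi)=\frac12+\frac{\eta t^2}{2500}Q(f_{\boldsymbol\nu})+O(t^3).$$

The error is a quadratic polynomial in $\boldsymbol\nu$ that is $O(t^3)$ on the cube, so its coefficients are $O(t^3)$. Fix $t$ small enough that $\mathcal L[\mathrm{Rev}_{F_{\boldsymbol\nu}}(\pi)]<\frac12$.

*Feasibility.* The measure $F_{\boldsymbol\nu}$ is affine in $\boldsymbol\nu$, so we may define $\mathcal P=\mathcal L[F_{\boldsymbol\nu}^{\otimes k}]$. Every affine function that is nonnegative on the cube lies in $C_1$. Hence $\mathcal P$ is nonnegative on product sets and is a symmetric probability measure. For the same reason, with $\mathrm{OPT}=p^\star=1$, every linear constraint evaluated at $S_{\boldsymbol\nu}$ lies in $C_1$.

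A constraint (2.1) involves three prices, and each $S_{\boldsymbol\nu}(p)$ depends on at most one coordinate. So the constraint is either multi-affine in at most three coordinates, or quadratic in one and affine in at most one other. It is nonnegative on the cube. Interpolating in the affine coordinates leaves nonnegative constants, or univariate quadratics that are nonnegative on $[0,1]$. By the Markov–Lukács theorem, such a quadratic is a square plus a nonnegative multiple of $\nu_i(1-\nu_i)$. So the constraint lies in $C_3$.

Every product in the definition of feasibility therefore lies in $C_{2k}$, and $\mathcal P$ is feasible. Its objective value is $\mathcal L[\mathrm{Rev}_{F_{\boldsymbol\nu}}(\pi)]<\frac12$. ∎

## 7 CONCLUSIONS AND FUTURE WORK

Two samples from a regular distribution are enough for the worst-case analysis of a piecewise polynomial pricing rule to express the halting problem. Factor-revealing programs remain a useful source of bounds. A proof that such a program is tight, however, must use some property of the rule beyond its having a finite piecewise polynomial description.

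Our results leave the following questions open.

- Our rules single out one interval of values. Is the guarantee of a scale-invariant two-sample rule decidable? Is the relaxation tight for ERM itself?
- Undecidability uses pieces of degree five, and its one-sample version uses randomization. What happens for piecewise linear two-sample rules, or for deterministic one-sample rules?
- The gap in Theorem 6.1 is very small. How large can $\alpha(\pi)-\alpha_3(\pi)$ be?

## REFERENCES

[1] Amine Allouah, Achraf Bahamou, and Omar Besbes. 2022. Pricing with samples. *Operations Research* 70, 2, 1088–1104.

[2] Moshe Babaioff, Yannai A. Gonczarowski, Yishay Mansour, and Shay Moran. 2018. Are two (samples) really better than one? In *Proceedings of EC*. arXiv:1802.08037.

[3] Pierre C. Bellec and Tobias Fritz. 2024. Optimizing over iid distributions and the Beat the Average game. arXiv preprint.

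[4] Richard Cole and Tim Roughgarden. 2014. The sample complexity of revenue maximization. In *Proceedings of STOC*.

[5] Constantinos Daskalakis and Manolis Zampetakis. 2020. More revenue from two samples via factor revealing SDPs. In *Proceedings of EC*.

[6] Peerapong Dhangwatnotai, Tim Roughgarden, and Qiqi Yan. 2010. Revenue maximization with a single sample. In *Proceedings of EC*.

[7] Christian Ewerhart. 2013. Regular type distributions in mechanism design and ρ-concavity. *Economic Theory* 53, 591–603.

[8] Hu Fu, Nicole Immorlica, Brendan Lucier, and Philipp Strack. 2015. Randomization beats second price as a prior-independent auction. In *Proceedings of EC*.

[9] Marshall Hall Jr. and Morris Newman. 1963. Copositive and completely positive quadratic forms. *Proceedings of the Cambridge Philosophical Society* 59, 329–339.

[10] Jason Hartline. 2026. Robustness in mechanism design. arXiv:2610.01805.

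[11] Hamed Hatami and Serguei Norine. 2011. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society* 24, 547–565.

[12] Zhiyi Huang, Yishay Mansour, and Tim Roughgarden. 2018. Making the most of your samples. *SIAM Journal on Computing* 47, 3, 651–674.

[13] Monique Laurent and Luis Felipe Vargas. 2022. On the exactness of sum-of-squares approximations for the cone of 5×5 copositive matrices. *Linear Algebra and its Applications* 651, 26–50.

[14] Marvin Minsky. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

[15] Katta G. Murty and Santosh N. Kabadi. 1987. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming* 39, 117–129.

[16] Roger B. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6, 1, 58–73.

[17] Christos H. Papadimitriou. 1994. *Computational Complexity*. Addison-Wesley. Chapter 20.

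[18] Aditi Raghunathan, Jacob Steinhardt, and Percy Liang. 2018. Semidefinite relaxations for certifying robustness to adversarial examples. In *Advances in Neural Information Processing Systems*.

[19] Hava T. Siegelmann and Eduardo D. Sontag. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1, 132–150.
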